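\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\poly}{poly}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mc}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Polylogarithmic Time Low-Rank Approximation of\\ Dynamic Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a data structure for \emph{relative-error} low-rank approximation of an arbitrary positive semidefinite (PSD) matrix $A$ whose rows and columns are inserted and deleted. Over $n$ operations it reads $\tilde O(k/\epsilon^2)$ entries per update, amortized, although one update can change $\Omega(n)$ entries. At any moment it can return, in $\poly(k\log n/\epsilon)$ time, a rank-$k$ matrix $B$ that with probability $9/10$ satisfies $\norm{A-B}_F^2\le(1+\epsilon)\norm{A-A_k}_F^2$. The output is implicit: it consists of the names of a few rows and columns of $A$ and a small core matrix. We assume exact arithmetic, but nothing about the coherence or conditioning of $A$, and updates may depend on earlier answers. To our knowledge, the best previous solution was to recompute from scratch with $\tilde O(nk/\epsilon)$ reads.

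For data structures with this output format and cheap queries, we prove that $\Omega(k/\epsilon+1/\epsilon^2)$ reads per update are necessary when $n$ is large. We also prove that amortization is unavoidable against an adaptive adversary. Finally, our techniques give low-rank approximations of all contiguous principal submatrices after one near-linear preprocessing step, and a one-round distributed protocol.
\end{abstract}

\section{Introduction}

Let $A_k$ be the best rank-$k$ approximation to an $n\times n$ matrix $A$. The relative-error low-rank approximation problem asks for a matrix $B$ of rank at most $k$ with
\begin{equation}\label{eq:frob}
\norm{A-B}_F^2\le(1+\epsilon)\norm{A-A_k}_F^2 .
\end{equation}
In general this requires reading most of $A$. Musco and Woodruff \cite{MW17} discovered that positive semidefinite (PSD) matrices are an exception: $\tilde O(nk/\epsilon^{2.5})$ entries suffice, with no further assumption. Bakshi, Chepurko and Woodruff \cite{BCW20} reduced this to $\tilde O(nk/\epsilon)$, matching a lower bound of \cite{MW17}. Recently, Bhattacharjee, Epperly, Musco and Tian \cite{BEMT26} gave a much simpler algorithm with additive error.

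These algorithms spend only $\poly(k\log n/\epsilon)$ work per row \emph{on average}. However, their sampling distributions depend on the whole matrix, and they read entire columns. We ask whether the same cost can be achieved one row at a time, while the matrix keeps changing.

\subsection{Low-Rank Approximation of Dynamic PSD Matrices}\label{sec:model}

The motivating example is the kernel matrix of a data set that gains and loses points. There is a set of \emph{live points}, initially empty, which indexes a PSD matrix $A$. An \emph{update} inserts or deletes one point, together with its row and column. Entries do not change while their points are live. The algorithm may \emph{read} $A_{ij}$ for live $i,j$ and has no other access to the points.

A \emph{query} must return two lists $\mc J_1,\mc J_2$ of live points, called \emph{landmarks}, and a \emph{core} $W$ of rank at most $k$. They represent the matrix
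\begin{equation}\label{eq:format}
B=A[:,\mc J_1]\;W\;A[\mc J_2,:].
\end{equation}
Any row or column of the two outer factors can be obtained on demand. In particular, one entry of $B$ costs $|\mc J_1|+|\mc J_2|$ reads.

From now on $n$ is a known bound on the number of operations, and $\tilde O(\cdot)$ hides powers of $\log n$. An \emph{adaptive adversary} chooses each operation after seeing all earlier answers. It does not see the algorithm's coins or reads. We use exact real arithmetic and charge $O(a^3)$ for an $a\times a$ singular value decomposition.

We know of no earlier method that achieves \eqref{eq:frob} in this model with $o(n)$ reads per operation. Length-squared sampling and its quantum-inspired descendants \cite{FKV04,Tan19,CCH22} have fast queries, but their data structures must be given every entry that changes. Work on sliding windows \cite{BDM20} and on consistent low-rank approximation \cite{WZ26} also reads each new row. Nystr\"om methods \cite{MM17} can process insertions cheaply \cite{CLV17}, but their natural guarantee concerns $A^{1/2}$. For \eqref{eq:frob}, the standard Nystr\"om approximation can require $\Omega(\sqrt{nk})$ landmarks \cite{WZ13}.

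\subsection{Our Results}

Our main result (Theorem \ref{thm:main}) is a data structure that makes $\tilde O(k/\epsilon^2)$ reads and takes $\tilde O(k^3/\epsilon^6)$ time per update, amortized, against an adaptive adversary. A query takes $\poly(k\log n/\epsilon)$ time. With probability $9/10$, its output satisfies both \eqref{eq:frob} and the spectral bound
\begin{equation}\label{eq:spec}
\norm{A-B}_2\le(1+\epsilon)\norm{A-A_k}_2+\frac{\epsilon}{\sqrt k}\norm{A-A_k}_F .
\end{equation}
No cost depends on the magnitude of the entries or on a condition number. Inserting $n$ points and expanding one answer recovers the Frobenius and spectral norm algorithms of \cite{MW17}, up to $\poly(k\log n/\epsilon)$ factors. Our proof does not use those algorithms.

We then prove lower bounds for the format \eqref{eq:format}. If queries use at most $n^{1/4}$ reads and landmarks and $n$ is large, then updates need $\Omega(k/\epsilon+1/\epsilon^2)$ reads (Theorem \ref{thm:lb}). Our update bound is therefore optimal up to logarithms when either $k$ or $\epsilon$ is constant. In particular, the static cost of $\tilde O(1/\epsilon)$ reads per point for $k=1$ cannot be matched dynamically. Against an adaptive adversary, any \emph{worst-case} bound on the reads and landmarks per operation must be $\Omega(n^{1/8})$ (Theorem \ref{thm:wc}). Table \ref{tab} summarizes the comparison.

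Lastly, $\tilde O(nk/\epsilon^2)$ reads of preprocessing let us approximate any contiguous principal submatrix in $\poly(k\log n/\epsilon)$ time. Likewise, $p$ machines can approximate their joint kernel matrix by each sending $\poly(pk\log n/\epsilon)$ points once (Corollary \ref{cor:win}).

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Source} & \textbf{Reads per update} & \textbf{Reads per query}\\\hline
\cite{MW17}, rerun at each query & $0$ & $\tilde O(nk/\epsilon^{2.5})$\\\hline
\cite{BCW20}, rerun at each query & $0$ & $\tilde O(nk/\epsilon)$\\\hline
\multicolumn{3}{|c|}{\textbf{Our Results}}\\\hline
Theorem \ref{thm:main} & $\tilde O(k/\epsilon^2)$ amortized & $\tilde O(k^4/\epsilon^{12})$\\\hline
Theorem \ref{thm:lb} (lower bound) & $\Omega(k/\epsilon+1/\epsilon^2)$ amortized & at most $n^{1/4}$\\\hline
\end{tabular}
\caption{Entries read to achieve \eqref{eq:frob}, for $n$ large compared with $k/\epsilon$.}\label{tab}
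\end{table}

\subsection{Algorithm Overview}

The observation behind \cite{MW17} is that a large entry of a PSD matrix forces a large diagonal entry. We use a block version: a large eigenvalue of $A$ forces a large eigenvalue in one of a few diagonal blocks. So we split the points into $O(\log n)$ layers. For each layer we keep a \emph{cover}, a small subspace outside of which its diagonal block has small norm. Covers of the blocks add up to a cover of $A$, and no entry between two blocks has to be examined.

A cover need not be close to an eigenspace, and the off-diagonal blocks can matter a great deal to the answer. Nevertheless, we show that two samples drawn from the cover determine a relative-error approximation. The formula is a truncated generalized Nystr\"om approximation (see \cite{Nak20}) with a ridge term.

To build a cover we sample columns by the ridge leverage scores of the block itself. In \cite{MW17} these scores are only estimated to within a factor $\sqrt{n/k}$. We do not estimate them all either. Each column draws a random threshold, and we estimate its score just well enough to compare the two. This is the precision sampling idea of Andoni, Krauthgamer and Onak \cite{AKO11}. We combine it with gradual reduction of the ridge, as in \cite{KLM14}.

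Deletions are the main difficulty. They can shrink $\norm{A-A_k}_F$ so much that a direction we were entitled to ignore becomes important. For example, deleting $O(\sqrt n)$ points can force us to find a hidden cluster, which takes $\Omega(n)$ reads. We detect such changes with a secret sample of points and rebuild when enough of them disappear. A log-determinant potential, of the kind used in online row sampling \cite{CMP16}, shows that this happens only $O(\log^2 n)$ times per layer.

That potential requires each layer to have a polynomially bounded range of relevant scales. We arrange this by repeatedly peeling off the half of the points that is best explained by a uniform sample. The peeling and its rebuilding schedule follow the successive sampling of Mettu and Plaxton \cite{MP04} for clustering and its dynamic version \cite{BCLP23}. The analysis of the uniform sample adapts an exchangeability argument of \cite{CLM15}.

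\subsection{Some Further Intuition on the Output Format}

One might prefer explicit factors to \eqref{eq:format}, but they cannot be maintained cheaply. Take the Gram matrix of $n$ orthonormal vectors, and repeatedly insert and delete $2\sqrt n$ times a random one of them. The optimal squared error for $k=1$ is below $n$. The new row has a single off-diagonal entry, equal to $2\sqrt n$. An explicit approximation satisfying \eqref{eq:frob} with $\epsilon\le1$ locates this entry up to $O(1)$ candidates, which takes $\Omega(n)$ reads each time. Naming the new point as a landmark takes none.

\subsection{Open Questions}

Our bounds leave a gap between $k/\epsilon+1/\epsilon^2$ and $k/\epsilon^2$. The polynomial in our query cost is large, and the output need not be PSD. We also do not know whether polylogarithmic worst-case bounds are possible against an oblivious adversary.

\subsection{Paper Outline}

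\noindent\textbf{Section \ref{sec:cover}: Covers.} We merge covers and turn them into low-rank approximations.

\noindent\textbf{Section \ref{sec:sample}: Ridge Leverage Score Sampling.} We cover a matrix with bounded diagonal.

\noindent\textbf{Section \ref{sec:del}: Deletions.} We maintain this cover as points are removed.

\noindent\textbf{Section \ref{sec:full}: Full Algorithm.} We reduce general updates to that case.

\noindent\textbf{Section \ref{sec:lb}: Lower Bounds.} We bound amortized and worst-case costs from below.

\noindent\textbf{Section \ref{sec:win}: Windows and Distributed Data.} We give two further uses of merging.

\section{Covers}\label{sec:cover}

Write $A[\mc I]$ for a principal submatrix and $\tail_k(A)=\norm{A-A_k}_F$. For PSD matrices, $\tail_k$ cannot increase when we pass to a principal submatrix, or to a matrix $A'$ with $0\preceq A'\preceq A$. ``With high probability'' (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

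\begin{definition}[Cover]
A subspace $\mc U$ is an $(r,\lambda)$-cover of a PSD matrix $A$ if $\dim\mc U\le r$ and the orthogonal projection $Q$ onto $\mc U^\perp$ satisfies
\[\norm{QAQ}_2\le\lambda,\qquad\norm{QAQ}_F\le\sqrt r\,\lambda .\]
\end{definition}

\begin{lemma}[Restriction and Merging]\label{lem:merge}
\begin{enumerate}
\item If $\mc U$ is an $(r,\lambda)$-cover of $A$, its restriction to the coordinates $\mc I$ is an $(r,\lambda)$-cover of $A[\mc I]$.
\item If $\mc I_1,\dots,\mc I_p$ partition the points and $\mc U_a$ is an $(r_a,\lambda_a)$-cover of $A[\mc I_a]$, then $\bigoplus_a\mc U_a$ is a $(\sum_ar_a,\sum_a\lambda_a)$-cover of $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
A vector orthogonal to the restriction of $\mc U$, padded with zeros, is orthogonal to $\mc U$. The matrix to be bounded in the first claim is thus a compression of $QAQ$.

For the second claim write $A=\Phi^T\Phi$, and let $\Phi_a$ contain the columns in $\mc I_a$. The matrix $QAQ$ has the same nonzero eigenvalues as $\Phi Q\Phi^T=\sum_a\Phi_aQ_a\Phi_a^T$. The $a$th summand has the same nonzero eigenvalues as $Q_aA[\mc I_a]Q_a$. Apply the triangle inequality in both norms.
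\end{proof}

Let $U$ be an orthonormal basis of an $(r,\lambda)$-cover, with rows $u_i^T$. The next algorithm only needs to sample rows of $U$. If the cover is the zero subspace, it returns $B=0$.

\paragraph{Algorithm 1: Approximation from a Cover.} The parameters are $k\le r$ and $\eta\le1/10$.
\begin{enumerate}
\item Let $t=\lceil200r^2/\eta^2\rceil$. Draw $i_1,\dots,i_t$ independently with probabilities $p_i=\norm{u_i}_2^2/\norm U_F^2$, and set $X=\frac1t\sum_ae_{i_a}u_{i_a}^T/p_{i_a}$. Draw an independent copy $Y$ of $X$.
\item Form $G=Y^TAX+\lambda I$, reading at most $t^2$ entries of $A$.
\item Return $B=AX\,(G_k)^+\,Y^TA$. The landmarks are the sampled points.
\end{enumerate}

\begin{lemma}[Approximation from a Cover]\label{lem:query}
Let $\Gamma=\tail_k(A)+\sqrt r\lambda$. With probability at least $19/20$,
\begin{align*}
\norm{A-B}_F^2&\le\norm{A-A_k}_F^2+O(\eta\Gamma^2+\sqrt k\lambda\Gamma),\\
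\norm{A-B}_2&\le(1+O(\eta))\norm{A-A_k}_2+O(\lambda).
\end{align*}
\end{lemma}
\begin{proof}
Assume first that $\lambda>0$. Define
\[H=U^TAU+\lambda I,\qquad F=QAUH^{-1/2},\qquad L=U+FH^{-1/2},\qquad N=A-LHL^T.\]
The matrix $R=QAQ-FF^T$ is a Schur complement of $A+\lambda UU^T$, so it is PSD, and $N=R-\lambda UU^T$. Since $H\succeq\lambda I$ and $R,FF^T\preceq QAQ$, we have
\begin{equation}\label{eq:basic}
\norm F_2^2\le\lambda,\quad\norm L_2^2\le2,\quad L^TU=I,\quad NU=-\lambda U,\quad\norm N_2\le\lambda,\quad\norm N_F^2\le2r\lambda^2 .
\end{equation}

\medskip\noindent\textbf{Sampling error.}
Let $\Delta_X=X-U$ and $\Delta_Y=Y-U$. As $\E X=U$, every fixed matrix $V$ satisfies $\E\norm{V^T\Delta_X}_F^2\le\frac rt\norm V_F^2$. By \eqref{eq:basic} and the independence of $X$ and $Y$, each of
\[L^T\Delta_X,\quad L^T\Delta_Y,\quad N\Delta_X/\lambda,\quad N\Delta_Y/\lambda,\quad\Delta_Y^TN\Delta_X/\lambda\]
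has expected squared Frobenius norm at most $2r^2/t$. By Markov's inequality, all five have Frobenius norm at most $\eta$ with probability $19/20$. The rest of the proof assumes this event.

Put $T_X=L^TX$ and $T_Y=L^TY$. Both are within $\eta$ of $I$. Since $U^TNU=-\lambda I$,
\[G=T_Y^THT_X+E,\qquad E=Y^TNX+\lambda I,\qquad\norm E_F\le3\eta\lambda.\]
Hence $\hat H=T_Y^{-T}GT_X^{-1}$ satisfies $\norm{\hat H-H}_F\le4\eta\lambda$, and $\norm{\hat H^{-1}}_2\le1/(0.6\lambda)$.

\medskip\noindent\textbf{Removing the samples.}
From $AX=LHT_X+NX$ and the analogous identity for $Y$,
\[AXT_X^{-1}=L\hat H+Z_X,\qquad T_Y^{-T}Y^TA=\hat HL^T+Z_Y^T,\qquad\norm{Z_X}_2,\norm{Z_Y}_2\le2\lambda.\]
Let $K=T_X(G_k)^+T_Y^T$, so that $B=(L\hat H+Z_X)K(\hat HL^T+Z_Y^T)$. Now $\hat HK=T_Y^{-T}G(G_k)^+T_Y^T$, and $G(G_k)^+$ is an orthogonal projection. Thus $\norm{\hat HK}_2\le11/9$. Likewise $\norm{K\hat H}_2\le11/9$, and so $\norm K_2\le3/\lambda$. Define
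\[J=\hat HK\hat H=T_Y^{-T}G_kT_X^{-1},\qquad B_0=LJL^T .\]
Then $B-B_0$ is a sum of three matrices of rank at most $k$ and spectral norm $O(\lambda)$. Therefore
\begin{equation}\label{eq:BB0}
\norm{B-B_0}_2=O(\lambda),\qquad\norm{B-B_0}_F=O(\sqrt k\lambda).
\end{equation}

Let $D=H-J$ and $P=H^{-1/2}JH^{-1/2}$, so $A-B_0=N+LDL^T$. We have $\norm{H^{-1}J}_2\le\norm{H^{-1}\hat H}_2\norm{K\hat H}_2\le2$, and similarly $\norm{JH^{-1}}_2\le2$. The matrix $P^TP$ is similar to $(H^{-1}J^T)(H^{-1}J)$. Consequently,
\begin{equation}\label{eq:DP}
\norm{H^{-1}D}_2\le3,\qquad\norm{DH^{-1}}_2\le3,\qquad\norm P_2\le2 .
\end{equation}
In either norm, $\norm{G-G_k}\le\norm{T_Y^T(H-H_k)T_X+E}$. As $\hat H-J=T_Y^{-T}(G-G_k)T_X^{-1}$, this gives
\begin{equation}\label{eq:Dopt}
\norm D\le(1+O(\eta))\norm{H-H_k}+O(\eta\lambda).
\end{equation}
With respect to $\mc U\oplus\mc U^\perp$, the matrix $LDL^T$ has the blocks
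\begin{equation}\label{eq:blocks}
\begin{pmatrix}D&DH^{-1/2}F^T\\FH^{-1/2}D&F(I-P)F^T\end{pmatrix}.
\end{equation}

\medskip\noindent\textbf{Spectral norm.}
Let $a=\norm D_2$. By \eqref{eq:basic} and \eqref{eq:DP}, the blocks have norms at most $a$, $\sqrt{3a\lambda}$, $\sqrt{3a\lambda}$ and $3\lambda$. Hence $\norm{LDL^T}_2\le a+3\lambda$. Interlacing gives $\norm{H-H_k}_2\le\norm{A-A_k}_2+\lambda$. The spectral bound follows from \eqref{eq:BB0} and \eqref{eq:Dopt}.

\medskip\noindent\textbf{Frobenius norm.}
Let $A'=LHL^T$. Its best rank-$k$ approximation is $LJ_*L^T$, where $J_*=H^{1/2}P_*H^{1/2}$ for an orthogonal projection $P_*$ of rank at most $k$. Put $D_*=H-J_*$. Since $L^TU=I$,
\[\norm{H-H_k}_F\le\norm{D_*}_F\le\tail_k(A')\le\tail_k(A)+\norm N_F\le2\Gamma .\]
By \eqref{eq:Dopt}, $\norm D_F^2\le\norm{D_*}_F^2+O(\eta\Gamma^2)$, and in particular $\norm D_F=O(\Gamma)$. From \eqref{eq:blocks},
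\[\norm{A'-B_0}_F^2=\norm D_F^2+\tr(F^TF\,\Xi)+\norm{F(I-P)F^T}_F^2,\qquad\Xi=H^{-1/2}(DD^T+D^TD)H^{-1/2}.\]
The same identity holds for $\tail_k(A')^2$, with starred matrices. We compare the last two terms.

Both $\Xi-2H$ and $\Xi_*-2H$ have rank at most $4k$. By \eqref{eq:DP},
\[\norm\Xi_F\le\norm{D^TH^{-1}D}_F+\norm{DH^{-1}D^T}_F\le6\norm D_F.\]
Also $\norm{\Xi_*}_F\le2\norm{D_*}_F$, because $D_*H^{-1}D_*=D_*$. The trace terms thus differ by at most $\lambda\sqrt{8k}\norm{\Xi-\Xi_*}_F=O(\sqrt k\lambda\Gamma)$. Each final term is $\norm{FF^T}_F^2\pm O(k\lambda^2)$, and $\sqrt k\lambda\le\Gamma$. Altogether,
\[\norm{A'-B_0}_F^2\le\tail_k(A')^2+O(\eta\Gamma^2+\sqrt k\lambda\Gamma).\]
To return to $A=A'+N$, use $\tail_k(A')\le\norm{A'-A_k}_F$ and the identity
\[\norm{A-B_0}_F^2-\norm{A-A_k}_F^2=\norm{A'-B_0}_F^2-\norm{A'-A_k}_F^2+2\langle N,A_k-B_0\rangle .\]
We have $\norm{A-B_0}_F\le\norm N_F+2\norm D_F=O(\Gamma)$. So $A_k-B_0$ has rank at most $2k$ and Frobenius norm $O(\Gamma)$, and the inner product is $O(\sqrt k\lambda\Gamma)$. By \eqref{eq:BB0}, replacing $B_0$ with $B$ adds $O(\sqrt k\lambda\Gamma)$.

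\medskip\noindent\textbf{The case $\lambda=0$.}
Here $A=UHU^T$. Take $L=U$, so that $T_X$ and $T_Y$ are again within $\eta$ of $I$ with probability $19/20$. Then $G=T_Y^THT_X$ and $A-B=UT_Y^{-T}(G-G_k)T_X^{-1}U^T$. In either norm this is at most $(1+O(\eta))\norm{A-A_k}$.
\end{proof}

\section{Ridge Leverage Score Sampling}\label{sec:sample}

In this section and the next, $M$ is a PSD matrix of dimension at most $s$ whose diagonal entries are at most $d>0$. All its entries are then at most $d$ in absolute value. We fix an integer $h$ with $c\log n\le h\le s\le n$, for a large constant $c$. If $M$ has columns $m_j$ and eigenvalues $\mu_i$, its ridge leverage scores and statistical dimension at scale $\lambda$ are
\[\tau_j=m_j^T(M^2+\lambda^2I)^{-1}m_j\le1,\qquad\dim_\lambda(M)=\sum_j\tau_j=\sum_i\frac{\mu_i^2}{\mu_i^2+\lambda^2}.\]
We use two standard facts.

\smallskip\noindent\textbf{(F1)} Form $C$ by keeping each column $m_j$ independently with probability $p_j\ge\min(1,c\tau_j\log n)$ and scaling it by $p_j^{-1/2}$. By the matrix Chernoff bound \cite{Tro12}, w.h.p.
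\begin{equation}\label{eq:approx}
\tfrac12(M^2+\lambda^2I)\preceq CC^T+\lambda^2I\preceq2(M^2+\lambda^2I).
\end{equation}

\noindent\textbf{(F2)} Consider a least squares problem with $r$ unknowns. Sampling and rescaling $O(r\log(r+1))$ equations by the leverage scores of the design matrix gives, with probability at least $1/2$, a solution of at most twice the optimal squared error \cite{Woo14}.

\smallskip
We also use a \emph{Gram tree} for an explicit matrix with rows $c_i^T$ of length $r$. This is a balanced binary tree on the rows in which each node stores the sum of $c_ic_i^T$ below it. Given a PSD matrix $Z$, we can walk down the tree to sample $i$ with probability proportional to $c_i^TZc_i$. Sampling a row and deleting a row each take $O(r^2\log n)$ time.

\begin{lemma}[Sampling Without Computing the Scores]\label{lem:sample}
Let $\lambda\ge d\sqrt{s/h}$, and let $C$ be an explicit matrix with $O(h\log n)$ columns. Define $\tilde\tau_j=m_j^T(CC^T+\lambda^2I)^{-1}m_j$, and suppose $\sum_j\tilde\tau_j=O(h)$. Let $\alpha=O(\log n)$, and let the $v_j$ be independent and uniform in $(0,1)$. W.h.p., in $\tilde O(sh)$ reads and $\tilde O(sh^3)$ time, we can find the set $\{j:v_j\le\alpha\tilde\tau_j\}$ together with its columns and scores.
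\end{lemma}
We call this set a \emph{sample at rate $\alpha$}.
\begin{proof}
Fix $j$ and let $\theta=v_j/\alpha$. We must decide whether $\tilde\tau_j\ge\theta$. We have
\[\lambda^2\tilde\tau_j=\min_xf(x),\qquad f(x)=\norm{m_j-Cx}_2^2+\lambda^2\norm x_2^2 .\]
Apply (F2) $O(\log n)$ times to this least squares problem, at a cost of $\tilde O(h)$ reads. W.h.p. one of the resulting vectors $x$ has $f(x)\le2\lambda^2\tilde\tau_j$. Replace any $x$ with $\norm{Cx}_2>2d\sqrt s$ by $0$. This does not increase $f$, since $\norm{m_j}_2\le d\sqrt s$.

To estimate $f(x)$, draw a row $i$ from the equal mixture $q$ of the uniform distribution and the distribution proportional to $(Cx)_i^2$. If $Cx=0$, use only the uniform one. The variable $(M_{ij}-(Cx)_i)^2/q_i$ has mean $\norm{m_j-Cx}_2^2$, and it is at most
\[4sd^2+4\norm{Cx}_2^2\le20sd^2\le20h\lambda^2 .\]
By the Chernoff bound, $O(h\log n/\theta)$ draws give w.h.p. an estimate $\hat f(x)$ with
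\[\tfrac12f(x)-\tfrac18\theta\lambda^2\le\hat f(x)\le2f(x)+\tfrac18\theta\lambda^2 .\]
If the smallest estimate is below $\frac38\theta\lambda^2$, then $\tilde\tau_j<\theta$, and we reject $j$. Otherwise $\tilde\tau_j\ge\theta/16$, and we read the whole column and compute $\tilde\tau_j$ exactly. We also read the whole column whenever the estimates would require more than $s$ draws.

Estimation costs $\min(s,\tilde O(h)/v_j)$ reads for column $j$, which is $\tilde O(h)$ in expectation. The expected number of columns with $\tilde\tau_j\ge\theta/16$ is at most $16\alpha\sum_j\tilde\tau_j=\tilde O(h)$. These costs are bounded by independent variables of size $O(s)$, so their total is $\tilde O(sh)$ w.h.p. With a Gram tree for $C$, each draw takes $\tilde O(h^2)$ time. Each sampled regression takes $\tilde O(h^3)$ time.
\end{proof}

\paragraph{Algorithm 2: Covering a Matrix with Bounded Diagonal.}
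\begin{enumerate}
\item Set $\lambda=sd$, and let $C$ have no columns.
\item Draw a sample at rate $1/2$. If it has at least $8h$ points, draw a second, independent sample $\mc W$ at rate $1/2$, and return $C$, $\lambda$ and the \emph{watch list} $\mc W$.
\item If $\lambda<2d\sqrt{s/h}$, return $C$ and $\lambda$ with no watch list.
\item Draw a sample at rate $8c\log n$, and rescale its columns as in (F1) to form a new $C$. Halve $\lambda$ and go to Step 2.
\end{enumerate}

\begin{lemma}[Static Cover]\label{lem:static}
W.h.p., Algorithm 2 makes $\tilde O(sh)$ reads and takes $\tilde O(sh^3)$ time. The span of its output $C$ is an $(O(h\log n),\lambda)$-cover of $M$, and $\dim_\lambda(M)\le256h$. If it returns a watch list, then $\dim_\lambda(M)\ge4h$, and each $j$ is on the list independently with probability in $[\tau_j/4,\tau_j]$.
\end{lemma}
\begin{proof}
We claim that whenever Step 2 begins, \eqref{eq:approx} holds, $\dim_\lambda(M)\le256h$, and $C$ has $O(h\log n)$ columns. This is true initially, since $\norm M_F\le sd$.

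By \eqref{eq:approx}, $\tilde\tau_j\in[\tau_j/2,2\tau_j]$. So Lemma \ref{lem:sample} applies, and a sample at rate $1/2$ has inclusion probabilities in $[\tau_j/4,\tau_j]$. By the Chernoff bound, w.h.p. a count of at least $8h$ implies $\dim_\lambda(M)\ge4h$, and a smaller count implies $\dim_\lambda(M)\le64h$. Halving $\lambda$ multiplies each score by at most $4$. Hence Step 4 preserves the claim, by (F1). There are $O(\log n)$ iterations.

If $x$ is orthogonal to the columns of $C$, then \eqref{eq:approx} gives $\norm{Mx}_2\le\lambda\norm x_2$. Thus $\norm{QMQ}_2\le\lambda$. By interlacing,
\[\norm{QMQ}_F^2\le\sum_i\min(\mu_i,\lambda)^2\le2\lambda^2\dim_\lambda(M)\le512h\lambda^2.\qedhere\]
\end{proof}

\section{Deletions}\label{sec:del}

By Lemma \ref{lem:merge}, a cover survives deletions. What can fail is that $\lambda$ remains small compared with the optimal error. The next lemma shows that the total score of the deleted points controls both this danger and our progress. Define
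\[\Psi_\lambda(M)=\log\det(I+M^2/\lambda^2)\ge0.\]

\begin{lemma}[Effect of Deletions]\label{lem:effect}
Let $M'$ be obtained from $M$ by deleting a set $\mc D$ of points, and let $w=\sum_{j\in\mc D}\tau_j$. Then
\[\tail_h(M')^2\ge\lambda^2(\dim_\lambda(M)-2w-h)\qquad\text{and}\qquad\Psi_\lambda(M')\le\Psi_\lambda(M)-w .\]
\end{lemma}
\begin{proof}
Let $Z=M(M^2+\lambda^2I)^{-1/2}$. Then $0\preceq Z\preceq I$ and $\lambda Z\preceq M$, and row $j$ of $Z$ has squared norm $\tau_j$. The surviving submatrix $Z'$ has $\norm{Z'}_F^2\ge\dim_\lambda(M)-2w$, and its eigenvalues are at most $1$. As $\lambda Z'\preceq M'$, the first bound follows.

Deleting rows cannot increase singular values. Hence
\[\Psi_\lambda(M')\le\log\det\Big(I+\lambda^{-2}M^2-\lambda^{-2}\sum_{j\in\mc D}m_jm_j^T\Big).\]
By concavity of $\log\det$, the right side is at most $\Psi_\lambda(M)-w$.
\end{proof}

\begin{lemma}[Cover Under Deletions]\label{lem:dec}
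Under any adaptive sequence of deletions from $M$, we can maintain an $(O(h\log n),\lambda)$-cover of the surviving matrix $M'$ such that, w.h.p. at all times,
\[\lambda\le\max\big\{2d\sqrt{s/h},\ \tail_h(M')/\sqrt h\big\}.\]
W.h.p., the total cost is $O(\log^2n)$ calls to Algorithm 2.
\end{lemma}
\begin{proof}
Run Algorithm 2 and restrict its cover as points are deleted. If there is no watch list, the bound on $\lambda$ holds forever. Otherwise, as soon as $h/8$ watched points have been deleted, rerun Algorithm 2 on the survivors with the same $s$ and $d$. Call the period between two runs an \emph{epoch}.

Consider one epoch, and fix all randomness except its watch list. The list influences what the adversary sees only by ending the epoch. The actual deletions are therefore a prefix of the sequence that would occur if the epoch never ended, and that sequence is independent of the list.

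Weigh each point by its score at the start of the epoch. The shortest prefix of weight above $h$ contains at least $h/4$ watched points in expectation, and so at least $h/8$ w.h.p. The longest prefix of weight at most $h/16$ contains fewer than $h/8$ w.h.p. Thus the deleted weight is at most $h$ while the epoch lasts, and exceeds $h/16$ when it ends.

During the epoch, Lemma \ref{lem:effect} gives $\tail_h(M')^2\ge\lambda^2(4h-2h-h)$, as required.

It remains to count epochs. There are $O(\log n)$ possible values of $\lambda$; fix one. At the start of the first epoch with this value, $\dim_\lambda\le256h$ and all eigenvalues are at most $sd\le n\lambda$. The inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ then gives $\Psi_\lambda=O(h\log n)$. By Lemma \ref{lem:effect}, $\Psi_\lambda$ never increases, and each completed epoch with this value lowers it by $h/16$. So each value is used $O(\log n)$ times.
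\end{proof}

\section{Full Low-Rank Approximation Algorithm}\label{sec:full}

Lemma \ref{lem:dec} is useful when $d\sqrt s$ is not much larger than the optimal error. We now show that half of any matrix can be put in this form, in a way that tolerates many deletions. For a set $\mc S$ of pivots, let
\[\hat A=A-A[:,\mc S]\,A[\mc S]^+A[\mc S,:]\]
be the Schur complement. It satisfies $0\preceq\hat A\preceq A$. If $A$ is the Gram matrix of vectors $\phi_i$, then $\hat A_{ii}$ is the squared distance from $\phi_i$ to the span of the pivots.

\begin{lemma}[Peeling]\label{lem:peel}
Let $\mc R$ be a set of $s>h$ points, and let $\mc S$ consist of $O(h\log n)$ uniform draws from $\mc R$. Let $\mc L\subseteq\mc R$ contain the $\lceil s/2\rceil$ points with the smallest $\hat A_{ii}$, and let $d=\max_{i\in\mc L}\hat A_{ii}$. W.h.p., every $\mc I\subseteq\mc R$ with $|\mc I|\ge7s/8$ satisfies
\[d\sqrt s\le2048\,\tail_h(A[\mc I]).\]
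\end{lemma}
\begin{proof}
Fix the set $\mc I$ that minimizes the tail, and let $\delta$ be the minimum. By Cauchy--Schwarz, the eigenvalues of $A[\mc I]$ after the first $h$ sum to at most $\delta\sqrt s$. So there is an $h$-dimensional subspace to which the vectors $\phi_i$, $i\in\mc I$, have total squared distance at most $\delta\sqrt s$. Call $i\in\mc I$ \emph{good} if its squared distance is at most $16\delta/\sqrt s$. At least $13s/16$ points are good.

Put $\gamma=2048\delta/\sqrt s$. Make $128h$ uniform draws, and let $\Phi$ have the good ones as its columns. Their total squared distance to the subspace is at most $h\gamma$. If $\gamma>0$, the scores $\phi^T(\Phi\Phi^T+\gamma I)^{-1}\phi$ of these columns therefore sum to at most $2h$, and at most $4h$ of them exceed $1/2$. Suppose a column $\phi$ has score at most $1/2$, and let $\Phi_-$ contain the other columns. The Sherman--Morrison formula gives $\phi^T(\Phi_-\Phi_-^T+\gamma I)^{-1}\phi\le1$. Hence $\phi$ is within squared distance $\gamma$ of their span. If $\gamma=0$, at most $h$ columns lie outside the span of the others, so the same count holds.

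By exchangeability, the last draw is good and at squared distance above $\gamma$ from the span of the earlier draws with probability at most $1/32$. By Markov's inequality, with probability $1/2$ the first $128h-1$ draws leave at most $s/16$ good points this far away. In that case $3s/4$ points have $\hat A_{ii}\le\gamma$. Additional pivots only decrease distances, so $O(\log n)$ independent batches give $d\le\gamma$ w.h.p.
\end{proof}

The data structure partitions the live points into layers $\mc L_1,\mc L_2,\dots$ and a buffer.

\paragraph{Algorithm 3: Dynamic Cover.}
\begin{enumerate}
\item \textsc{Build}$(a)$. Let $\mc R$ be the points in the buffer and in layers $a,a+1,\dots$, and discard these layers. While $|\mc R|>h$, do the following.
\begin{enumerate}
\item Set $s_a=|\mc R|$ and start a counter for layer $a$ at $0$.
\item Obtain $\mc S_a,\mc L_a,d_a$ from Lemma \ref{lem:peel}, and store $A[\mc L_a,\mc S_a]$ and $A[\mc S_a]^+$.
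\item Start the procedure of Lemma \ref{lem:dec} on $\hat A[\mc L_a]$. If $d_a=0$, use the zero subspace and $\lambda_a=0$.
\item Remove $\mc L_a$ from $\mc R$ and increase $a$.
\end{enumerate}
The remaining points form the buffer.
\item \textsc{Update}. Put an inserted point in the buffer, or remove a deleted point from its layer or the buffer. Increase every counter. If the counter of some layer $a$ has reached $s_a/8$, call \textsc{Build}$(a)$ for the least such $a$. Otherwise, if the buffer has more than $2h$ points, call \textsc{Build} with the index after the last layer.
\item \textsc{Cover}. For layer $a$, take the cover of $\hat A[\mc L_a]$ and add the columns of $A[\mc L_a,\mc S_a]$, all restricted to live points. For the buffer take the whole space, with parameter $0$. Return the direct sum, with $\lambda=\sum_a\lambda_a$.
\end{enumerate}

An entry of $\hat A[\mc L_a]$ costs one read and $\tilde O(h^2)$ time. The stored values suffice even after a pivot is deleted, so deleted points are never read.

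\begin{theorem}[Dynamic Cover]\label{thm:cover}
Let $h\ge c\log n$. W.h.p., against an adaptive adversary, Algorithm 3 maintains an $(r,\lambda)$-cover of $A$ with
\[r=O(h\log^2n),\qquad\lambda=O(\log n)\,\tail_h(A)/\sqrt h,\]
using $\tilde O(h)$ reads and $\tilde O(h^3)$ time per update, amortized. After $\tilde O(h^3)$ time of preparation and no reads, rows of an orthonormal basis of the cover can be sampled by squared norm in $\tilde O(h^2)$ time each.
\end{theorem}
\begin{proof}
Every call to a subroutine uses fresh randomness, and there are $\poly(n)$ calls. We may thus assume that all high probability events occur.

When layer $a$ is built, at most $s_a/2$ points lie beyond it. Fewer than $s_a/8$ are added while it remains in use. Hence $s_{a+1}\le\frac58s_a$, and there are $O(\log n)$ layers.

The quadratic forms of $A[\mc L_a]$ and $\hat A[\mc L_a]$ agree on vectors orthogonal to the columns of $A[\mc L_a,\mc S_a]$. So Step 3 gives an $(O(h\log n),\lambda_a)$-cover of the live part of $A[\mc L_a]$. At least $7/8$ of the set $\mc R$ used to build this layer is still live. Lemma \ref{lem:peel} therefore gives $d_a\sqrt{s_a}=O(\tail_h(A))$. Since $\hat A\preceq A$, Lemma \ref{lem:dec} gives $\lambda_a=O(\tail_h(A)/\sqrt h)$. Lemma \ref{lem:merge} now yields the claimed cover.

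Over its lifetime, a layer with parameter $s_a$ costs $\tilde O(s_ah)$ reads and $\tilde O(s_ah^3)$ time. A call to \textsc{Build}$(a)$ caused by a counter creates layers of total size $O(s_a)$. We charge their cost to the $s_a/8$ updates that were counted. Each update is charged at most once for each $a$. A buffer overflow creates layers of total size $O(h)$ and is charged to the preceding $h$ insertions.

For sampling, keep a Gram tree for the spanning matrix $V$ of each layer's cover, restricted to live rows. Rebuilding it once per epoch and updating it after deletions fits within the time bound. The root stores $V^TV$, from which we compute $T$ such that $VT$ is an orthonormal basis. To sample, choose a layer or the buffer in proportion to the dimension of its cover. Within a layer, walk down the tree with $Z=TT^T$.
\end{proof}

\begin{theorem}[Dynamic Low-Rank Approximation]\label{thm:main}
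For every $k\ge1$ and $\epsilon\in(0,1)$, there is a data structure for the model of Section \ref{sec:model} such that, w.h.p. against an adaptive adversary, the following hold throughout any sequence of $n$ operations.
\begin{enumerate}
\item Updates take $\tilde O(k/\epsilon^2)$ reads and $\tilde O(k^3/\epsilon^6)$ time each, amortized.
\item Every query takes $\tilde O(k^4/\epsilon^{12})$ reads and $\poly(k\log n/\epsilon)$ time, and returns $\tilde O(k^2/\epsilon^6)$ landmarks.
\item Each query returns a matrix satisfying both \eqref{eq:frob} and \eqref{eq:spec} with probability at least $19/20$ over its own coins.
\end{enumerate}
\end{theorem}
\begin{proof}
Run Algorithm 3 with $h=\lceil c'k\log^6n/\epsilon^2\rceil$ for a large constant $c'$. Answer queries by Algorithm 1 with $\eta=\epsilon/(c'\log^4n)$. As $h\ge k$, Theorem \ref{thm:cover} gives
\[\Gamma=O(\log^2n)\tail_k(A),\qquad\sqrt k\lambda=O\Big(\frac{\epsilon}{\sqrt{c'}\log^2n}\Big)\tail_k(A).\]
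Lemma \ref{lem:query} now gives \eqref{eq:frob} and \eqref{eq:spec}. The number of landmarks is $O(r^2/\eta^2)=\tilde O(k^2/\epsilon^6)$, and the number of reads is at most its square.
\end{proof}

Stopping the data structure if it ever exceeds its cost bounds makes those bounds hold with certainty. Each query then still succeeds with probability at least $9/10$.

\section{Lower Bounds}\label{sec:lb}

This section concerns data structures whose answers have the form \eqref{eq:format} and satisfy \eqref{eq:frob} with probability at least $9/10$, on sequences of $O(n)$ operations. The hard instances are built from the hidden all-ones blocks of \cite{MW17}. Their static lower bound does not apply directly, because expanding an implicit answer is itself expensive.

A \emph{cluster} is a set of identical unit vectors, and a \emph{singleton} is a unit vector. Unless stated otherwise, different clusters and singletons are orthogonal. If a cluster contains no landmark, the corresponding rows of $B$ are zero.

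\subsection{Amortized Cost}

\begin{theorem}\label{thm:lb}
Let $\epsilon\le1/20$, and let $n$ be sufficiently large in terms of $k$ and $\epsilon$. Suppose each query uses at most $n^{1/4}$ reads and $n^{1/4}$ landmarks, and updates use at most $u$ reads each, amortized and in expectation. Then $u=\Omega(k/\epsilon+1/\epsilon^2)$, even against an oblivious adversary.
\end{theorem}
\begin{proof}
We may assume $u\le k/\epsilon+1/\epsilon^2$. All $o(1)$ terms are for $n\to\infty$.

\medskip\noindent\textbf{The term $k/\epsilon$.}
Insert $n$ points and make one query. The points form $k$ random disjoint clusters of size $b=\lceil\sqrt{8\epsilon n/k}\rceil$ and $n_0=n-kb$ singletons. The optimal squared error is at most $n_0$. An answer that misses half of the clusters has squared error at least $n_0-k+kb^2/2>(1+\epsilon)n_0$. So some cluster contains a landmark with probability at least $0.45$.

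Condition on the other clusters and on the algorithm's coins. Compare with the run in which this cluster is replaced by singletons. The two runs agree until a pair of distinct points in the cluster is read. The cluster is uniformly distributed among at least $n/2$ points. It therefore contains a landmark with probability at most
\[(nu+n^{1/4})(2b/n)^2+n^{1/4}(2b/n)=O(u\epsilon/k)+o(1).\]
Hence $u=\Omega(k/\epsilon)$.

\medskip\noindent\textbf{The term $1/\epsilon^2$.}
Let $\sigma=\sqrt n$ and $b=\lceil16\epsilon\sigma\rceil\le\sigma$. In the \emph{null instance} all points are orthogonal. Insert $n$ singletons, $k-1$ points of squared norm $3\sigma$, and one point of squared norm $\sigma+b/2$. Call these last $k$ points \emph{heavy}. Then, for $i=1,\dots,n$, insert and delete a point $x_i$ of squared norm $\sigma$. Make a single query, just after inserting $x_{i^*}$ for a uniformly random $i^*$. The \emph{planted instance} is the same, except that a random set $\mc S$ of $b$ singletons becomes a cluster parallel to $x_{i^*}$.

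Run both instances with the same coins, up to and including the query. The updates of the null instance make at most $4nu$ reads in expectation, and at most $4u$ of them involve $x_{i^*}$ on average. The probability that the answers differ, or that a landmark lies in $\mc S$, is thus at most
\[(4nu+n^{1/4})(b/n)^2+(4u+2n^{1/4})(b/n)=O(u\epsilon^2)+o(1).\]
It suffices to show that a common answer with no landmark in $\mc S$ cannot be correct for both instances, since this probability must then be at least $4/5$.

Let $A$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and eigenvectors $z_i$. Suppose the columns of $B$ lie in a subspace of dimension at most $k$, with projection $\Pi$. Using $\norm{A-B}_F^2\ge\norm A_F^2-\norm{\Pi A}_F^2$ and $\sum_i\norm{\Pi z_i}_2^2\le k$, we get
\begin{equation}\label{eq:gap}
\norm{A-B}_F^2-\norm{A-A_k}_F^2\ge(\mu_k^2-\mu_{k+1}^2)\sum_{i\le k}(1-\norm{\Pi z_i}_2^2).
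\end{equation}
In both instances $\mu_k^2-\mu_{k+1}^2\ge\sigma b\ge16\epsilon n$. The optimal squared error is $2n$ in the null instance and at most $4n$ in the planted one.

Apply \eqref{eq:gap} to the range of $A[:,\mc J_1]W$. If the answer is correct for the null instance, the sum is at most $1/8$. Every vector $y$ in this range then has at least $7/8$ of its squared norm on the heavy points. The corresponding vector in the planted instance is $y+y_{x_{i^*}}\mathbf 1_{\mc S}/\sqrt\sigma$. Since $b\le\sigma$, it has at least $7/9$ of its squared norm on the heavy points. But the $k$th eigenvector of the planted instance, with eigenvalue $\sigma+b$, vanishes there. So \eqref{eq:gap} gives excess error at least $\frac79\cdot16\epsilon n>4\epsilon n$, and the answer is wrong.
\end{proof}

\subsection{Worst-Case Cost}

\begin{theorem}\label{thm:wc}
Let $k=1$ and $\epsilon\le1$. Suppose a data structure is correct against an adaptive adversary, makes at most $q$ reads in every operation, and returns at most $q$ landmarks. Then $q=\Omega(n^{1/8})$.
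\end{theorem}
\begin{proof}
Assume $q\le n^{1/8}$, and let $m=\lceil n^{1/4}\rceil$ and $\pi=4/\sqrt n$. Each of $n$ points independently joins each one of $m$ clusters with probability $\pi$, and is a singleton with the remaining probability $1-m\pi\ge1/2$. The adversary inserts all the points. It then picks a uniformly random cluster $\mc S$ and deletes all the other clusters. Finally, it repeats the following $\lfloor\sqrt n/q\rfloor$ times: make a query, then delete the landmarks.

With probability $1-o(1)$, $\mc S$ starts with at least $3\sqrt n$ points and so always has at least $2\sqrt n$. An answer that misses it then has squared error at least $4n$, while the optimum is at most $n$. Hence $\Omega(\sqrt n/q)$ distinct members of $\mc S$ are reported in expectation.

Call a point \emph{tested} if it is reported, or if it is read against another point that belongs to $\mc S$. Fix a point $j$ and all other randomness. The run in which $j\in\mc S$ agrees with the run in which $j$ is a singleton until $j$ is first tested. Summing over $j$, the expected number of tested members of $\mc S$ is $\pi/(1-m\pi)\le2\pi$ times the expected number of tested singletons.

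The insertion phase does not depend on which cluster is chosen. So in expectation at most $2nq/m$ of its reads touch $\mc S$. The later phases have $O(n^{3/4})$ operations in expectation. Thus $O(n^{3/4}q)$ singletons are tested in expectation, and $O(n^{1/4}q)$ members of $\mc S$. Comparing with $\Omega(\sqrt n/q)$ gives the theorem.
\end{proof}

\section{Windows and Distributed Data}\label{sec:win}

Lemma \ref{lem:merge} also combines covers that were prepared separately. In the distributed setting, Balcan et al.\ \cite{BLS16} gave a multi-round protocol for particular kernel families, with error measured in feature space. Merging gives a one-round protocol for every kernel, with error measured on $A$.

\begin{corollary}\label{cor:win}
Let $A$ be an $n\times n$ PSD matrix. Each of the following gives an answer of the form \eqref{eq:format} that satisfies \eqref{eq:frob} and \eqref{eq:spec} with probability at least $9/10$.
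\begin{enumerate}
\item After $\tilde O(nk/\epsilon^2)$ reads of preprocessing, $A[\mc I]$ can be approximated in $\poly(k\log n/\epsilon)$ time for any interval $\mc I\subseteq\{1,\dots,n\}$.
\item Suppose the points are divided among $p$ machines. Each machine reads only its own diagonal block and sends one message of $\poly(pk\log n/\epsilon)$ points and numbers. A coordinator approximates $A$ by reading only entries between the points it receives.
\end{enumerate}
\end{corollary}
\begin{proof}
Consider $p$ disjoint sets, and let $A'$ be the submatrix on their union. Cover each set by one call to \textsc{Build} with $h=\lceil c'p^5k\log^6n/\epsilon^2\rceil$. By Lemma \ref{lem:merge}, the direct sum is a cover of $A'$ with
\[r=O(ph\log^2n),\qquad\lambda=O(p\log n)\tail_k(A')/\sqrt h.\]
Thus $\Gamma=O(p^{3/2}\log^2n)\tail_k(A')$, and Lemma \ref{lem:query} with $\eta=\epsilon/(c'p^3\log^4n)$ gives both guarantees.

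For the first claim, cover every dyadic interval. Any interval is a disjoint union of $p=O(\log n)$ of them. For the second claim, each machine sends the dimension of its cover, its value of $\lambda$, and $2t$ independently sampled points with their rows of the basis, where $t$ is as in Algorithm 1. The coordinator draws each of its samples by choosing a machine in proportion to dimension and using that machine's next point.
\end{proof}

\end{document}
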